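# Optimal Equivariant Extraction and a Sharp Sample Threshold for Circular Gaussian Autoregressive Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*— The algorithm of Wan, Yang and Yan extracts the most autocorrelated source of a linear mixture when exact expectations are available. We determine what it achieves from $T$ samples of $n$ sensors. The sources are independent circular Gaussian first-order autoregressions at a common delay, each with its own nonnegative coefficient. For every $n\le T$ and all such coefficients, the limit of the algorithm has the smallest mean squared error, up to scale, among all equivariant extractors. This includes extractors that know the coefficients. We then compute this optimal error as $T\to\infty$, assuming that $n/T$ and the coefficients stay away from 1 and that the largest coefficient is separated from the rest. The result is a closed-form threshold. On one side of it the algorithm recovers a positive fraction of the source energy, and on the other side no equivariant method does.**

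## I. Introduction

Blind source extraction aims at one signal of interest in a recording with many channels. When that signal has temporal structure, it can be singled out by its autocorrelation at a delay $\tau$ [1], [2]. Wan, Yang and Yan [3] gave a learning rule for this task that needs no normalization, and proved that it converges to the most autocorrelated source.

Their analysis uses exact expectations. Their motivation, however, is recordings with hundreds of sensors. In a finite record of this kind, a combination of many interfering sources can look more autocorrelated than the desired one. How long must the record be? And could more delays, a nonlinear contrast or the full likelihood do better?

The limit of the rule is the leading component of the AMUSE method [4]. For fixed $n$ and $T\to\infty$, its limiting distribution [5] and Cramér–Rao bounds for Gaussian sources [6] are known. These results give neither exact optimality at finite $T$ nor the behavior when $n$ is comparable to $T$. The closest exact result we know is that of Anderson, Stein and Zaman [7]: the first principal component is the best invariant estimator of a single direction in white noise. In high dimensions, eigenvector transitions are known for principal components [8], [9] and canonical correlations [10]. The bulk spectrum of unwhitened lagged covariances with heterogeneous sources is found in [11].

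We answer both questions when all sources are circular Gaussian autoregressions, with coefficients $1>\rho_1\ge\dots\ge\rho_n\ge0$. Every interferer may thus have a different spectrum, and in general no filter whitens them all. The competitors are the equivariant extractors [12], whose output does not depend on the mixing matrix.

1. For every $n\le T$, the limit of the rule of [3] is the best equivariant extractor, simultaneously for all coefficients (Theorem 1).
2. Suppose that $n/T$ and $\rho_1$ stay away from 1 and that $\rho_1-\rho_2$ stays away from 0. Then the best accuracy has an explicit asymptotic formula (Theorem 2). It is of order $\max(\Delta,0)$, up to $o(1)$, where

$$\Delta=\Big(1-\frac{n-1}{T}\Big)\Big(\frac{1+\rho_1^2}{1-\rho_1^2}-\frac1T\sum_{j=2}^n\xi_j^2\Big)-\Big(1+\frac1T\sum_{j=2}^n\xi_j\Big)^2,\qquad \xi_j=\frac{\rho_j(1-\rho_1^2)}{(\rho_1-\rho_j)(1-\rho_1\rho_j)}. \tag{1}$$

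The first proof factors the conditional law of the sources into two tilted Haar measures and uses the eigenvector flow of Bourgade and Yau [13]. The second solves a system of $n-1+T$ coupled equations exactly, by a factorization of Wiener–Hopf type, and then applies the comparison theorems of [14]. The variances involved form a Cauchy matrix. Borodin and Péché [15] showed that such a profile makes complex Wishart matrices exactly solvable.

Section II sets up the model and the algorithm. Section III contains the theorems and their proofs. Examples are worked out in Section IV, and Section V concludes.

## II. The algorithm

Let $2\le n\le T$ and $T>2\tau$. The sources $s_1,\dots,s_n\in\mathbb R^T$ satisfy

$$s_j(t)=\rho_js_j(t-\tau)+\varepsilon_j(t),\qquad t\in\mathbb Z/T\mathbb Z, \tag{2}$$

with independent Gaussian white noises $\varepsilon_j$. We assume $1>\rho_1\ge\dots\ge\rho_n\ge0$ and $\rho_1>0$. The desired source is $s_1$. The circular convention is the classical one in the exact theory of serial correlation [16].

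Let $L$ be the cyclic delay by $\tau$, and put $H=(L+L^\top)/2$. Its eigenvalues $h_1,\dots,h_T\in[-1,1]$ have mean $0$ and mean square $1/2$. The scales of the sources can be absorbed into the mixing matrix, so we take

$$s_j\sim N(0,\Sigma_{\theta_j}),\qquad \Sigma_x=(I-xH)^{-1},\qquad \theta_j=\frac{2\rho_j}{1+\rho_j^2}. \tag{3}$$

Let $S$ have rows $s_j^\top$. We observe $AS$, where $A$ is an unknown invertible matrix. Its row space $\mathcal V\subset\mathbb R^T$ does not depend on $A$.

*Definition 1:* An *extractor* is a possibly randomized rule that maps the data to a unit vector $\hat y\in\mathbb R^T$. It may use $\rho_1,\dots,\rho_n$. It is *equivariant* if the law of $\pm\hat y$ is unchanged when the data are multiplied on the left by an invertible matrix. Equivalently, it uses the data only through $\mathcal V$. Its *accuracy* is

$$\operatorname{Acc}(\hat y)=\frac{E\langle\hat y,s_1\rangle^2}{E\|s_1\|^2}=1-\frac{E\min_{r\in\mathbb R}\|s_1-r\hat y\|^2}{E\|s_1\|^2}.$$

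Any method, linear or not, becomes equivariant if it is preceded by whitening and a uniformly random rotation.

Let $X$ be the whitened data, so that $XX^\top=TI$, and put $\Phi=XHX^\top/T$. With sample averages in place of expectations, rule (6) of [3] reads

$$w(k+1)=\big[(1+\eta a-\eta a\|w(k)\|^2)I+2\eta b\,\Phi\big]w(k), \tag{4}$$

where $\eta,a,b>0$. Its output is $X^\top w/\|X^\top w\|$.

The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Phi$ are those of the quadratic form of $H$ restricted to $\mathcal V$. Let $e_1,\dots,e_n\in\mathcal V$ be corresponding orthonormal eigenvectors. Signs and ties are resolved using only $\mathcal V$ and independent randomness.

## III. Algorithm analysis

### A. Invariant sets

Sample eigenvalues may be negative, so we need a small variant of the convergence result of [3].

*Proposition 1:* Let $2b\le a$ and $\eta a\le1/4$. The ball $\|w\|^2\le2$ is invariant under (4). If $w(0)$ lies in it and has a nonzero projection on the top eigenspace of $\Phi$, then the direction of $w(k)$ converges to that of the projection. At each step the tangent of the angle between them is multiplied by at most $1-\eta b\,d$, where $d$ is the gap below $\lambda_1$.

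*Proof:* Put $r=\|w\|^2\le2$. The $i$th eigencoordinate is multiplied by $1+\eta a(1-r)+2\eta b\lambda_i$. This number lies between $1/2$ and $1+\eta a(2-r)\le3/2$. The function $r[1+\eta a(2-r)]^2$ increases on $[0,2]$ and equals 2 at $r=2$, which gives invariance. Dividing the multipliers by the largest one gives the rest. ∎

From a rotation-invariant nonzero start in this ball, the output of (4) therefore converges almost surely to $e_1$, up to the choice of sign and of ties.

### B. Optimality at every sample size

*Lemma 1:* Let $(\alpha_j)$, $(\beta_i)$ and $(c_j)$ be nonincreasing real sequences of length $n$. Let $U\in O(n)$ have density proportional to $\exp(\sum_{j,i}\alpha_j\beta_iU_{ji}^2)$ with respect to Haar measure. Then $\sum_jc_jEU_{ji}^2$ is nonincreasing in $i$.

*Proof:* By continuity we may assume that the $\alpha_j$ are distinct. Start a symmetric matrix Brownian motion at $\operatorname{diag}(\alpha)$, with variance $t$ off the diagonal and $2t$ on it. At time $1/2$ its density at $N$ is proportional to $\exp(-\frac12\operatorname{tr}(N-\operatorname{diag}\alpha)^2)$. Given that its ordered eigenvalues at this time are $\beta$, its eigenvector matrix therefore has the law of $U$, up to column signs.

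By [13, Theorem 2.3], the eigenvalues $\beta_i(t)$ never collide. Given their whole path, the eigenvectors solve

$$du_i=\sum_{l\ne i}\frac{u_l\,dB_{il}}{\beta_i-\beta_l}-\frac12\sum_{l\ne i}w_{il}u_i\,dt,\qquad w_{il}=(\beta_i-\beta_l)^{-2},$$

where $B_{il}=B_{li}$ are independent standard Brownian motions. Let $f_i(t)$ be the conditional mean of $u_i^\top\operatorname{diag}(c)u_i$. Itô's formula gives

$$f_i'=\sum_{l\ne i}w_{il}(f_l-f_i),\qquad f_i(0)=c_i.$$

The differences $D_i=f_i-f_{i+1}$ thus solve a linear system with continuous coefficients. For $r\ne i$, the coefficient of $D_r$ in $D_i'$ is

$$\sum_{l\le r}(w_{il}-w_{i+1,l})\quad(r<i),\qquad \sum_{l>r}(w_{i+1,l}-w_{il})\quad(r>i).$$

Every term is nonnegative, because the eigenvalues are ordered. A linear system with nonnegative off-diagonal coefficients preserves nonnegativity, so $D_i(1/2)\ge0$. Averaging over paths with a given endpoint proves the claim for almost every $\beta$. Continuity extends it to all $\beta$. ∎

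Write $s_j=\sum_iW_{ji}e_i$. By the linear Blaschke–Petkantschin formula [17, Theorem 7.2.1], Lebesgue measure $dS$ is a constant multiple of $|\det W|^{T-n}dW\,d\mathcal V$. By (3), the conditional density of $W$ given $\mathcal V$ and the $e_i$ is proportional to

$$|\det W|^{T-n}\exp\Big(-\frac12\sum_{j,i}(1-\theta_j\lambda_i)W_{ji}^2\Big). \tag{5}$$

*Theorem 1:* In the model of Section II, every equivariant extractor $\hat y$ satisfies

$$\operatorname{Acc}(\hat y)\le\operatorname{Acc}(e_1).$$

More generally, let $1\le p\le n$. Among equivariantly chosen orthogonal projectors $P$ of rank $p$, the projector onto $\operatorname{span}(e_1,\dots,e_p)$ minimizes $\sum_{j\le p}\theta_jE\|s_j-Ps_j\|^2$.

*Proof:* All expectations in this proof are conditional on $\mathcal V$ and the $e_i$. Under this conditioning $P$ is independent of $W$. The density (5) is unchanged when a column of $W$ changes sign. Hence

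$$\sum_{j\le p}\theta_jE\|Ps_j\|^2=\sum_i\pi_i\,E\|Pe_i\|^2,\qquad \pi_i=\sum_{j\le p}\theta_jEW_{ji}^2 .$$

The numbers $\|Pe_i\|^2$ lie in $[0,1]$ and sum to at most $p$. It therefore suffices to show that $\pi_1\ge\dots\ge\pi_n$. By continuity of (5) we may assume $\theta_n>0$.

Put $\Theta=\operatorname{diag}(\theta_j)$, $\Omega=\operatorname{diag}(\lambda_i)$ and $Y=\Theta^{1/2}W$. The density of $Y$ is proportional to

$$|\det Y|^{T-n}\exp\big(-\tfrac12\operatorname{tr}\Theta^{-1}YY^\top\big)\exp\big(\tfrac12\operatorname{tr}\Omega Y^\top Y\big).$$

Take the singular value decomposition $Y=U\operatorname{diag}(d)V^\top$, with $d_1\ge\dots\ge d_n$ and random signs. Under Lebesgue measure, $U$ and $V$ are independent Haar matrices given $d$. The first exponential does not involve $V$, and the second does not involve $U$. So $U$ and $V$ remain independent given $d$, with densities proportional to

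$$\exp\Big(-\sum_{j,l}\frac{d_l^2}{2\theta_j}U_{jl}^2\Big),\qquad \exp\Big(\sum_{l,i}\frac{d_l^2\lambda_i}{2}V_{il}^2\Big).$$

Expand $Y_{ji}=\sum_lU_{jl}d_lV_{il}$. The cross terms in $Y_{ji}^2$ have mean zero by sign symmetry, so

$$\sum_{j\le p}E[Y_{ji}^2\mid d]=\sum_lc_l\,E[V_{il}^2\mid d],\qquad c_l=d_l^2\sum_{j\le p}E[U_{jl}^2\mid d].$$

The sequence $-1/(2\theta_j)$ is nonincreasing. Lemma 1, applied to $U$ and the indicator of $j\le p$, shows that $c_l$ is nonincreasing in $l$. Lemma 1, applied to $V^\top$ and $(c_l)$, then shows that the left side is nonincreasing in $i$. Its average over $d$ is $\pi_i$. ∎

### C. An exact factorization

It remains to compute $\operatorname{Acc}(e_1)$. From now on, sums and products over $j$ or $l$ run over the interferers $2,\dots,n$, and $c=(n-1)/T$. Put $v_{jt}=1/(1-\theta_jh_t)$ and

$$m(x)=\frac1T\sum_t\frac1{1-xh_t},\qquad g(x)=m(x)+\frac1T\sum_j\frac{\theta_j}{x-\theta_j},\qquad \Lambda(x)=\frac1x\Big(1-\frac{1-c}{g(x)}\Big).$$

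On $(\theta_2,1)$ we have $g\ge m\ge1$ and $\Lambda>0$. Direct substitution gives

$$F_\lambda(x):=\frac1T\sum_t\frac{\lambda-h_t}{1-xh_t}-\frac1T\sum_j\frac{1-\lambda\theta_j}{x-\theta_j}=g(x)\big(\lambda-\Lambda(x)\big). \tag{6}$$

*Definition 2:* A pair $(\lambda,x_0)$ is *$\epsilon$-admissible* if

$$\theta_2+\epsilon\le x_0\le1-\epsilon,\qquad \lambda x_0\le1-\epsilon,\qquad F_\lambda(x_0)\ge\epsilon .$$

For such a pair $0<\lambda\le1/\epsilon$. The function $F_\lambda$ tends to $-\infty$ just to the right of each $\theta_j$, and to $+\infty$ just to the left. It therefore has a zero $x_2\in(\theta_2,x_0)$, and a zero $x_j\in(\theta_j,\theta_{j-1})$ for each $j\ge3$ with $\theta_j<\theta_{j-1}$. If $\theta_j=\theta_{j-1}$, put $x_j=\theta_j$. Define

$$Q_\lambda(x)=\prod_j\frac{(x-x_j)(1-\lambda\theta_j)}{(x-\theta_j)(1-\lambda x_j)},\qquad q_t=\frac1{Q_\lambda(1/h_t)},\qquad R_\lambda(x)=\frac1T\sum_t\frac{(\lambda-h_t)q_t}{1-xh_t}, \tag{7}$$

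with $1/0=\infty$. The intervals $(\theta_j,x_j)$ are disjoint subsets of $[0,x_0]$. Summing logarithmic derivatives over them gives

$$|\log q_t|\le\frac1{1-x_0}+\frac1{1-\lambda x_0},\qquad 0<Q_\lambda(x)\le e^{1/(1-\lambda x_0)}\quad(x\ge x_0). \tag{8}$$

We also record that

$$\frac{d}{dx}\big[(1-\lambda x)R_\lambda(x)\big]=-\frac1T\sum_t\frac{q_t(\lambda-h_t)^2}{(1-xh_t)^2}<0\qquad(0\le x<1). \tag{9}$$

In Lemmas 2 and 4, the positive constants $C,\gamma$ and those implicit in $\asymp$ depend only on $\epsilon$.

*Lemma 2:* Let $(\lambda,x_0)$ be $\epsilon$-admissible.

(a) We have $F_\lambda=Q_\lambda R_\lambda$. There are numbers $G_j\asymp1$ such that

$$\frac1{q_t}=1+\frac{\lambda-h_t}{T}\sum_jv_{jt}G_j,\qquad \frac1{G_j}=\frac1T\sum_tv_{jt}(\lambda-h_t)q_t . \tag{10}$$

(b) Put $\mathcal L_{jl}=G_j^2T^{-2}\sum_tv_{jt}(\lambda-h_t)^2q_t^2v_{lt}$. There are numbers $\omega_j\asymp1$ with $\mathcal L\omega\le(1-\gamma)\omega$ entrywise.

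(c) For $x_0\le x\le1$ we have $|\partial_\lambda Q_\lambda(x)|\le C$.

*Proof:* We drop the subscript $\lambda$.

(a) The poles of $Q$ are simple. Their residues are negative, because zeros and poles interlace. Since $Q(1/\lambda)=1$, partial fractions give

$$Q(x)=1-\frac{1-\lambda x}{T}\sum_j\frac{G_j}{x-\theta_j} \tag{11}$$

with $G_j>0$, where equal $\theta_j$ receive equal $G_j$. Setting $x=1/h_t$ gives the first equation of (10).

In $F/Q$, the poles at the $\theta_j$ and the zeros at the $x_j$ cancel. The remaining poles are at the points $1/h_t$. There the principal parts agree with those of $R$, and so do the values at infinity. Hence $F=QR$. Comparing residues at $\theta_j$ in (6) and (11) gives $G_jR(\theta_j)=1$, which is the second equation of (10).

By (8), $R(x_0)=F(x_0)/Q(x_0)\ge\gamma$. By (8) and (9), $R\asymp1$ on $[0,x_0]$, so $G_j\asymp1$. It also follows that the zeros of $F$ chosen above are unique and simple.

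(b) Take $\omega_j=G_j(1-\lambda\theta_j)/(x_0-\theta_j)$. We use the identity

$$(1-\lambda\theta)(1-x_0h)=(1-\lambda x_0)(1-\theta h)+(\lambda-h)(x_0-\theta). \tag{12}$$

Together with (10) and (11), it gives

$$\frac{1-x_0h_t}{T}\sum_lv_{lt}\omega_l=\frac1{q_t}-Q(x_0)\le\frac1{q_t}.$$

Using (12) once more,

$$(\mathcal L\omega)_j\le\frac{G_j^2}{T}\sum_t\frac{q_t(\lambda-h_t)^2}{(1-\theta_jh_t)(1-x_0h_t)}=G_j^2\,\frac{(1-\lambda\theta_j)R(\theta_j)-(1-\lambda x_0)R(x_0)}{x_0-\theta_j}.$$

The first term on the right is $\omega_j$. The subtracted term is bounded below by a positive constant.

(c) The simple zeros of $F$ depend smoothly on $\lambda$, hence so do the $G_j$. Differentiating (10) gives

$$\big((I-\mathcal L)\partial_\lambda G\big)_j=-\frac{G_j^2}{T}\sum_tv_{jt}q_t^2 .$$

By (b), $|\partial_\lambda G_j|\le C$. Now differentiate (11). ∎

### D. The sample threshold

The next lemma specializes [14, Theorems 2.1 and 2.8] to independent entries. Uniqueness is [18, Theorem 2.1]. The measure $\nu$ is the spectral distribution of the free model in [14], and its support is the spectrum of that model.

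*Lemma 3 ([14], [18]):* Let $Z$ be a real symmetric matrix of order at most $2T$, with deterministic diagonal $(a_\alpha)$. Suppose that its entries above the diagonal are independent centered Gaussians, of variances $\mathcal S_{\alpha\beta}=\mathcal S_{\beta\alpha}\le C_0/T$, and put $\mathcal S_{\alpha\alpha}=0$. For $\operatorname{Im}\zeta>0$, the system

$$\mu_\alpha=\big(a_\alpha-\zeta-(\mathcal S\mu)_\alpha\big)^{-1} \tag{13}$$

has exactly one solution with all $\operatorname{Im}\mu_\alpha>0$. The average of the $\mu_\alpha$ is the Stieltjes transform of a probability measure $\nu$. The following hold with $C$ depending only on $C_0$.

(i) With probability at least $1-1/T$, all eigenvalues of $Z$ are within $CT^{-1/4}(\log T)^{3/4}$ of $\operatorname{supp}\nu$.

(ii) $\|E(Z-\zeta)^{-1}-\operatorname{diag}\mu(\zeta)\|\le CT^{-1}(\operatorname{Im}\zeta)^{-5}$.

We now work in a real eigenbasis of $H$. Let $B$ have rows $s_j^\top/\sqrt T$ for $j\ge2$. Its entries are independent, with variances $v_{jt}/T$. Put

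$$K=\lambda I-H,\qquad M(\lambda)=BKB^\top,\qquad \Pi(\lambda)=I-B^\top M(\lambda)^{-1}BK .$$

Suppose that $M(\lambda)\succ0$. For any $s$, the vector $\Pi s$ minimizes $y^\top Ky$ over $y\in s+\operatorname{span}(s_2,\dots,s_n)$. The minimum value is $s^\top K\Pi s$. As a minimum of affine functions it is concave in $\lambda$, and its derivative is $\|\Pi s\|^2$.

Below, "with high probability" means with probability tending to 1 as $T\to\infty$.

*Lemma 4:* Uniformly over $\epsilon$-admissible pairs, $M(\lambda)\succeq\gamma I$ with high probability, and $\max_t|\Pi_{tt}(\lambda)-q_t|\to0$ in probability.

*Proof:* Let $J=\operatorname{diag}(J_t)$ be the sign of $K$, with $\operatorname{sign}0=1$. Apply Lemma 3 to

$$Z=\begin{pmatrix}0&B|K|^{1/2}\\ |K|^{1/2}B^\top&-J\end{pmatrix},\qquad \mathcal S_{jt}=\frac{v_{jt}|\lambda-h_t|}{T}.$$

The upper left block of $Z^{-1}$ is $M^{-1}$, and $(Z^{-1})_{tt}=-J_t\Pi_{tt}$. By (10), the real vector $\mu^0$ with $\mu_j^0=G_j$ and $\mu_t^0=-J_tq_t$ solves (13) at $\zeta=0$.

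At this solution, the derivative of the right side of (13) is the nonnegative matrix $\mathcal D=\operatorname{diag}(\mu^0)^2\mathcal S$. The upper left block of $\mathcal D^2$ is $\mathcal L$. Extend the vector of Lemma 2(b) by

$$\omega_t=(1+\gamma/2)\sum_j\mathcal D_{tj}\omega_j+\gamma',$$

with a small constant $\gamma'>0$. Then all coordinates of $\omega$ are $\asymp1$, and $\mathcal D\omega\le(1-\gamma/4)\omega$.

Also $|\mu^0_\alpha|\asymp1$, and $\mathcal S$ has bounded row sums. So there is a constant $\gamma_1>0$ such that, for $|\zeta|<\gamma_1$, the right side of (13) is a contraction of a fixed small complex ball around $\mu^0$ into itself, in the norm $\max_\alpha|\mu_\alpha|/\omega_\alpha$. Its fixed point $\mu(\zeta)$ is analytic, is real for real $\zeta$, and satisfies $\|\mu(\zeta)-\mu^0\|_\infty\le C|\zeta|$.

For $\operatorname{Im}\zeta>0$, iteration from $\mu^0$ preserves nonnegative imaginary parts, and (13) makes those of the limit positive. Thus $\mu(\zeta)$ is the solution in Lemma 3. By Stieltjes inversion, $\nu$ has no mass in $(-\gamma_1,\gamma_1)$. By (i), with high probability,

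$$\|M^{-1}\|\le\|Z^{-1}\|\le2/\gamma_1 . \tag{14}$$

Every $(\lambda',x_0)$ with $\lambda\le\lambda'\le\max(\lambda,1)$ is also $\epsilon$-admissible. So (14) holds on any fixed finite grid in this interval. The least eigenvalue of $M(\lambda')$ is nonnegative at the right endpoint. It is Lipschitz in $\lambda'$ with constant $\|B\|^2$, and $\|B\|\le C$ with high probability by the standard Gaussian norm bound. On a fine enough grid it cannot jump across $(-\gamma_1/2,\gamma_1/2)$. Hence $M(\lambda)\succeq(\gamma_1/2)I$.

Finally, take $\zeta=iT^{-1/10}$. Each entry of $(Z-\zeta)^{-1}$ is a $CT^{-3/10}$-Lipschitz function of standard Gaussian variables. By (ii) and Gaussian concentration, all diagonal entries are within $o(1)$ of those of $\operatorname{diag}\mu^0$, with high probability. By (14), $\|(Z-\zeta)^{-1}-Z^{-1}\|\le C|\zeta|$. This proves the second claim. ∎

For the rest of the section, fix $\tau$ and $\delta>0$, and assume

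$$n\le(1-\delta)T,\qquad \rho_1\le1-\delta,\qquad \rho_1-\rho_2\ge\delta . \tag{15}$$

Then $1-\theta_1$ and $\theta_1-\theta_2$ are bounded below in terms of $\delta$. Differentiating $\Lambda$ gives

$$x^2g^2\Lambda'=(1-c)(xg)'-g^2 . \tag{16}$$

The spectral distribution of $H$ tends to the arcsine law. Locally uniformly on $[0,1)$, therefore,

$$m(x)\to(1-x^2)^{-1/2},\qquad (xm)'\to(1-x^2)^{-3/2}. \tag{17}$$

The function $g-m$ and its derivative are bounded on $[\theta_1,1]$. By (16) and (17), there is $\bar x\in(\theta_1,1)$, depending only on $\delta$, such that $\Lambda'(\bar x)\ge1$ for large $T$. On $[(\theta_1+\theta_2)/2,\bar x]$ we have $g\asymp1$, $1-x\Lambda=(1-c)/g\asymp1$ and $|\Lambda'|+|\Lambda''|\le C$, with constants depending only on $\delta$.

*Lemma 5:* Assume (15). Let $x\in[\theta_1,\bar x]$ satisfy $\Lambda'(x)\ge\epsilon>0$, and put $\lambda_*=\Lambda(x)$.

(a) There are $\gamma=\gamma(\epsilon,\delta)>0$ and $x_0<x$ such that $(\lambda,x_0)$ is $\gamma$-admissible whenever $|\lambda-\lambda_*|\le\gamma$.

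(b) $R_{\lambda_*}(x)=0$, and $Q_{\lambda_*}(x)\asymp\Lambda'(x)$ with constants depending only on $\delta$.

(c) For fixed $\epsilon$ and $\Pi=\Pi(\lambda_*)$,

$$\frac1T\operatorname{tr}\Sigma_x\Pi^\top\Pi=\frac{g(x)}{Q_{\lambda_*}(x)}+o_P(1).$$

*Proof:* (a) Take $x_0=x-\epsilon_1$, with $\epsilon_1=\epsilon_1(\epsilon,\delta)$ so small that $x_0\ge(\theta_1+\theta_2)/2$ and $\Lambda(x_0)\le\lambda_*-\epsilon\epsilon_1/2$. Then use (6) and $1-\lambda_*x\asymp1$.

(b) At $\lambda=\lambda_*$ we have $F(x)=0$ and $Q(x)>0$, so $R(x)=0$. Differentiating $F=QR$ in $x$ gives $-g(x)\Lambda'(x)=Q(x)R'(x)$. The bounds (8) now depend only on $\delta$, and $T^{-1}\sum_t(\lambda_*-h_t)^2=\lambda_*^2+1/2$. So (9) gives $-R'(x)\asymp1$.

(c) By Lemma 4, with high probability $M(\lambda)\succeq M(\lambda_*-\gamma)\succ0$ for all $\lambda\ge\lambda_*-\gamma$. On this range $T^{-1}\operatorname{tr}\Sigma_xK\Pi$ is concave, with derivative $T^{-1}\operatorname{tr}\Sigma_x\Pi^\top\Pi$. For each $\lambda$ with $|\lambda-\lambda_*|\le\gamma$, Lemmas 2 and 4 give

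$$\frac1T\operatorname{tr}\Sigma_xK\Pi=R_\lambda(x)+o_P(1)=\frac{g(x)(\lambda-\lambda_*)}{Q_\lambda(x)}+o_P(1). \tag{18}$$

By concavity, the derivative at $\lambda_*$ lies between the two difference quotients $g(x)/Q_{\lambda_*\pm u}(x)+o_P(1)$. Let $u\downarrow0$ and use (b) and Lemma 2(c). ∎

We can now state the formula for the accuracy. If $\Lambda'(\theta_1)\le0$, put $\Gamma=0$. Otherwise put $\lambda_*=\Lambda(\theta_1)$. For $2\le j\le n$, let $x_j$ be the zero of $F_{\lambda_*}$ in $(\theta_j,\theta_{j-1})$, or $x_j=\theta_j$ if that interval is empty. These zeros are unique, because $R_{\lambda_*}>0$ on $[0,\theta_1)$ by (9). Define

$$\Gamma=\frac{g(\theta_1)}{m(\theta_1)}\prod_{j=2}^n\frac{(\theta_1-x_j)(1-\lambda_*\theta_j)}{(\theta_1-\theta_j)(1-\lambda_*x_j)}. \tag{19}$$

*Theorem 2:* Consider the model of Section II with $\tau$ fixed. As $T\to\infty$, uniformly under (15),

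$$\max_{\hat y\ \mathrm{equivariant}}\operatorname{Acc}(\hat y)=\operatorname{Acc}(e_1)=\Gamma+o(1).$$

With $\Delta$ as in (1), $\Delta_+=\max(\Delta,0)$ and $C$ depending only on $\delta$,

$$C^{-1}\Delta_+-o(1)\le\Gamma\le C\Delta_++o(1). \tag{20}$$

If $\Delta$ is bounded below by a positive constant, then so is $\lambda_1-\lambda_2$, with high probability.

*Proof:* The first equality is Theorem 1. One checks that

$$\sqrt{1-\theta_1^2}=\frac{1-\rho_1^2}{1+\rho_1^2},\qquad \xi_j=\frac{\theta_j\sqrt{1-\theta_1^2}}{\theta_1-\theta_j}.$$

Thus (16) and (17) give

$$(1-\theta_1^2)\,\theta_1^2\,g(\theta_1)^2\Lambda'(\theta_1)=\Delta+o(1).$$

Together with Lemma 5(b), this proves (20).

For the remaining claims it suffices to consider sequences of parameters along which $\Lambda'(\theta_1)$ converges. The source $s_1$ is independent of $B$. So for any matrix $N$ of bounded norm that depends only on $B$,

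$$T^{-1}s_1^\top Ns_1=T^{-1}\operatorname{tr}\Sigma_{\theta_1}N+o_P(1). \tag{21}$$

Put $\psi(\lambda)=s_1^\top K\Pi s_1/T$. Suppose that $M(\lambda)\succ0$. If $\psi(\lambda)>0$, the form of $K$ is positive definite on $\mathcal V$. If $\psi(\lambda)=0$, it is positive semidefinite, with null space spanned by $\Pi s_1$.

*Case 1: the limit of $\Lambda'(\theta_1)$ is positive.* Apply Lemma 5 with $x=\theta_1$, and write $g=g(\theta_1)$ and $Q=Q_{\lambda_*}(\theta_1)$. By (18) and (21), with high probability $\psi$ has a zero at $\lambda_*+o_P(1)$. This zero is $\lambda_1$, and $e_1$ is parallel to $y=\Pi(\lambda_1)s_1$. Since $M(\lambda_*-\gamma)\succ0$, interlacing gives $\lambda_2\le\lambda_*-\gamma$. This proves the claim about the gap.

By Lemma 4, with high probability $\Pi$ is uniformly Lipschitz near $\lambda_*$. So we may replace $\lambda_1$ by $\lambda_*$ in $y$. Lemma 5(c) and (21) give

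$$\|y\|^2/T=g/Q+o_P(1).$$

Next, $(1-\lambda_*\theta_1)\Sigma_{\theta_1}+\theta_1\Sigma_{\theta_1}K=I$. Multiply by $\Pi$ and take traces. We have $\operatorname{tr}\Pi=T(1-c)$, and (18) is $o_P(1)$ at $\lambda_*$. Hence

$$\frac{\langle y,s_1\rangle}{T}=\frac{1-c}{1-\lambda_*\theta_1}+o_P(1)=g+o_P(1).$$

It follows that $\langle e_1,s_1\rangle^2/T=gQ+o_P(1)$. This variable is at most $\|s_1\|^2/T$, which is uniformly integrable and has mean $m(\theta_1)$. Therefore $\operatorname{Acc}(e_1)=\Gamma+o(1)$.

*Case 2: the limit is at most zero.* Here $\Gamma\to0$, and we must show that $EW_{11}^2=o(T)$. The constants $C$ in this case depend only on $\delta$.

Fix $\epsilon\in(0,1/2)$. For large $T$ we have $\Lambda'(\theta_1)\le\epsilon$, so there is $x\in(\theta_1,\bar x)$ with $\Lambda'(x)=2\epsilon$ and $x-\theta_1\ge\epsilon/C$. Put $\lambda=\Lambda(x)$ and $y=\Pi(\lambda)s_1$.

Since $R_\lambda(x)=0$, (9) gives $R_\lambda(\theta_1)\ge\epsilon/C$. By Lemma 4 and (21), $\psi(\lambda)=R_\lambda(\theta_1)+o_P(1)$. Hence $\lambda>\lambda_1$ with high probability. Moreover $\Sigma_{\theta_1}\succeq\Sigma_x/C$. So Lemma 5(b), Lemma 5(c) and (21) give, with high probability,

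$$\|y\|^2\ge T/(C\epsilon). \tag{22}$$

Let $z_i=(W^{-1})_{i1}$, the coefficient of $s_1$ when $e_i$ is expanded in the sources. The vector $Ky$ is orthogonal to $s_2,\dots,s_n$, so $(\lambda-\lambda_i)\langle e_i,y\rangle=T\psi(\lambda)z_i$. The coefficient of $s_1$ in $y$ is 1, so $\sum_iz_i\langle e_i,y\rangle=1$. Consequently

$$z_1^2\|y\|^2=z_1^2\,\frac{\sum_iz_i^2(\lambda-\lambda_i)^{-2}}{\big(\sum_iz_i^2(\lambda-\lambda_i)^{-1}\big)^2}\le\frac{z_1^2(\lambda-\lambda_1)^{-1}}{\sum_iz_i^2(\lambda-\lambda_i)^{-1}}\le1 .$$

Since $\epsilon$ is arbitrary, (22) gives $Tz_1^2\to0$ in probability. As $|W_{11}|\le\|s_1\|$, also $W_{11}z_1\to0$ in probability.

Let $r$ be the distance from $s_1$ to $\operatorname{span}(s_2,\dots,s_n)$. Then $|W_{11}z_1|\le\|s_1\|/r$, and $2r^2$ stochastically dominates $\chi^2_{T-n+1}$. By (15), $W_{11}z_1$ is bounded in $L^2$ for large $T$. Thus $E[W_{11}z_1]\to0$.

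Finally, integrate (5) by parts in the variable $W_{11}$, and average over $\mathcal V$. This gives

$$E\big[(1-\theta_1\lambda_1)W_{11}^2\big]=1+(T-n)\,E[W_{11}z_1]=o(T).$$

Since $1-\theta_1\lambda_1\ge1-\theta_1$, we obtain $EW_{11}^2=o(T)$. ∎

When $\Delta$ is bounded below by a positive constant, Proposition 1 and the gap in Theorem 2 show that (4) reaches accuracy $\Gamma+o(1)$ in $O(\log T)$ iterations from a uniformly random unit start. Each iteration costs $O(nT)$ operations after whitening.

## IV. Examples

The numbers in this section are evaluations of (1) and (19), not simulations.

Put $\kappa=(1+\rho_1^2)/(1-\rho_1^2)$. Let $\bar\xi_1$ and $\bar\xi_2$ be the averages of $\xi_j$ and $\xi_j^2$ over the interferers. Then

$$\Delta=(\kappa-1)-c\,(\kappa+2\bar\xi_1+\bar\xi_2)+c^2(\bar\xi_2-\bar\xi_1^{\,2}).$$

This is convex in $c$, positive at $c=0$ and negative at $c=1$. It has exactly one root $c_*\in(0,1)$, and $1/c_*$ is the critical number of samples per sensor. The threshold thus depends on the interferers only through two averages.

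For $\rho_1=1/2$ the critical values are as follows.

| Coefficients of the interferers | Critical $T/n$ |
|---|---|
| all $0$ | 2.50 |
| half $0$, half $1/3$ | 7.47 |
| all $1/3$ | 12.76 |

In the middle case, every equivariant extractor has vanishing accuracy at $T=7n$. At $T=20n$ we find $\lambda_*\approx0.568$, and the two nontrivial zeros are approximately $0.682$ and $0.043$. Formula (19) gives $\Gamma\approx0.65$.

Suppose next that only a bound $\rho_j\le\beta<\rho_1$ is known. Each $\xi_j$ increases with $\rho_j$, and $\Delta$ decreases in each $\xi_j$. The worst case is therefore $\rho_j=\beta$ for all $j\ge2$, with critical ratio

$$\frac Tn=1+\frac{(1-\rho_1^2)(1-2\rho_1\beta+\beta^2)^2}{2(\rho_1-\beta)^2(1-\rho_1\beta)^2}.$$

## V. Conclusion

For circular Gaussian first-order autoregressions with nonnegative coefficients, the limit of the rule of [3] is the best equivariant extractor at every sample size. Further delays, nonlinear contrasts and knowledge of the coefficients cannot improve its accuracy within that class. Under (15), its accuracy is given asymptotically by (19), and the sign of (1) separates success from failure.

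The exact optimality relies on all inverse source covariances having the form $I-\theta H$. We make no claim for other spectra, other boundary conditions, non-Gaussian sources, or extractors that are not equivariant.
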